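# An exact regularity threshold for relaxation of state constrained delay differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frankowska and Haidar proved that the relaxed feasible trajectories of a Lipschitz delay inclusion $\dot x\in F(t,x_t)$ are limits of ordinary trajectories lying inside the state constraint. We keep their growth, semicontinuity and inward pointing assumptions and their Lipschitz initial histories. We assume that $F$ is Lipschitz in the history, with a square integrable coefficient, only up to a term of modulus $\omega$ in a memory $\int x(t-s)\mu(ds)$. For every signed measure $\mu$ and every concave $\omega$, we prove that relaxation holds for all such systems if and only if certain explicit series, built from characteristic roots, diverge. In that case we obtain a neighboring feasible trajectory estimate, whose form is optimal for nonnegative $\mu$ and long horizons. Otherwise we construct a counterexample on a half-space. For Hölder moduli the criterion is a log-log condition that does not depend on the exponent.

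**Index Terms**

Delay differential inclusions, relaxation, state constraints, non-Lipschitz dynamics, counterexamples.

## I. INTRODUCTION

In many models with delay, the velocity responds to a weighted record of past states,
$$(\mu*x)(t)=\int_{[0,\tau]}x(t-s)\,\mu(ds),$$
and the response need not be Lipschitz. With controls and state constraints, such models take the form
$$\dot x(t)\in F(t,x_t)\quad\text{a.e. }t\in[t_0,T],\qquad x_{t_0}=\varphi,\tag{1}$$
$$x(t)\in K\qquad\forall\,t\in[t_0,T],\tag{2}$$
where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$ and $K\subset\mathbb R^n$ is closed.

Frankowska and Haidar [9] adapted to (1)–(2) the inward pointing condition of Frankowska and Mazzola [10]. They obtained linear neighboring feasible trajectory (NFT) estimates and deduced a relaxation theorem. These results assume that $F(t,\cdot)$ is locally Lipschitz. The same is true of the delay-free estimates in [4], [5], where the regularity in time is weakened. The purpose of this paper is to determine how much regularity in the state the delay can replace.

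Without delay or constraints, the question is classical. Pliś [15] showed that relaxation can fail for Hölder maps, and Pianigiani [14] proved it under a Kamke-type uniqueness condition. For $\mu\ge0$, the corresponding uniqueness problem concerns the Volterra equation $u=m*\omega(u)$, where $m(s)=\mu([0,s])$. Its threshold is known for power kernels, by Gripenberg [12], and for power nonlinearities, by Mydlarczyk [13]; see also Bushell and Okrasiński [6]. For nonnegative measures, the examples in Theorem 5 below agree with those thresholds. These works rely on the positivity of the kernel and involve no state constraint.

We give one criterion for all signed measures and all concave moduli. Roughly, let $\gamma(L)$ be the largest growth rate of the equations $\dot y=a\,\mu*y$ with $a\in\mathbb C$, $|a|<L$. Define levels by $\omega(r_j)=r_{j-1}$ and gains by $L_j=\omega(r_j)/r_j$. The criterion is
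$$\sum_{j}\frac{\ln(AL_j)}{\gamma(AL_j)}=\infty\qquad\text{for every }A\ge1.\tag{S}$$
Without delay, (S) is Osgood's condition. For a constant delay it always holds. It also detects cancellation. For $\omega(r)\asymp r\ln^\beta(1/r)$, the threshold is $\beta=1$ without delay, $\beta=2$ for a uniformly distributed delay, and $\beta=7/2$ for the density $\sin(1/s)$.

Cancellation is measured in $L^2$, whereas the construction of [9], [10] controls the velocity corrections in $L^1$. Our proof of sufficiency therefore uses a different correction, which controls the excess of the velocity error over every level at once (Lemma 5). We combine it with the exponentially weighted small gain argument of feedback theory [7]. For necessity, we insert a cascade of resonant oscillations into a system of Pliś type.

Section II fixes the notations and assumptions. The results are stated in Section III and proved in Section IV.

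## II. PRELIMINARIES

### A. Notations and definitions

Let $\mathcal C=\mathcal C([-\tau,0],\mathbb R^n)$, with uniform norm $\|\cdot\|_C$. The uniform norm on $[t_0-\tau,T]$ is $\|\cdot\|_\infty$. We write $B(y,r)$ for closed Euclidean balls, $B=B(0,1)$ and $a^+=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

The set $K$ is closed, nonempty and different from $\mathbb R^n$. Its oriented distance $\tilde d_K=d_K-d_{\mathbb R^n\setminus K}$ is 1-Lipschitz. For $y\in\partial K$, the nonempty set of unit Clarke normals is $N^1_K(y)$.

*Definition 1:* An $F$-trajectory is a continuous function on $[t_0-\tau,T]$ that is absolutely continuous on $[t_0,T]$ and satisfies (1). A relaxed $F$-trajectory satisfies (1) with $\operatorname{co}F$ in place of $F$. Either is feasible if (2) holds.

Throughout, $\mu$ is a real Borel measure on $[0,\tau]$ of total variation one. For $s\ge0$ and $\operatorname{Re}z>0$, set
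$$m(s)=\mu([0,s]),\qquad M(s)=\int_0^s|m|,\qquad H(z)=\int_0^\infty e^{-zs}m(s)\,ds=\frac1z\int e^{-zs}\mu(ds).$$
Then $|m|\le1$ and $|H(z)|\le1/|z|$. If $p$ vanishes on a left half-line and $e(t)=\int_{-\infty}^tp$, then $\mu*e=m*p$.

*Definition 2:* For $L\ge1$, let $\gamma(L)$ be the least $\chi\ge1$ such that $|H(z)|\le1/L$ whenever $\operatorname{Re}z\ge\chi$. Set $h(L)=\ln L/\gamma(L)$.

Thus $1\le\gamma(L)\le L$. When $\gamma(L)>1$, it is the supremum of the real parts of the characteristic roots of $\dot y=a\,\mu*y$ over $|a|<L$.

*Definition 3:* A modulus is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(1)\ge4$ and $\omega(r)/r$ is nonincreasing. Its levels and gains are
$$r_0=1,\qquad\omega(r_j)=r_{j-1}\quad(j\ge1),\qquad L_j=\omega(r_j)/r_j\quad(j\ge0).$$

A modulus is subadditive, and $4\le L_0\le L_1\le\cdots$. Any concave modulus of continuity fits this definition after adding $4r$, which does not change assumption (H2′) below. For $A\ge1$, define the nonincreasing function
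$$\Psi_A(r)=\sum_{j:\ r_j\ge r}h(AL_j),\qquad r\ge0.$$
Condition (S) says that $\Psi_A(r)\to\infty$ as $r\to0$, for every $A\ge1$.

### B. Assumptions

Let $F:[0,T]\times\mathcal C\rightsquigarrow\mathbb R^n$ have nonempty closed images. Let $\mathcal K_\lambda$ be the set of $\lambda$-Lipschitz $\psi\in\mathcal C$ with $\psi(0)\in\partial K$.

**(H1)** $F(\cdot,\psi)$ is measurable for every $\psi$.

**(H2′)** For every $R>0$ there are $\zeta_R\in L^2([0,T],\mathbb R^+)$ and $\kappa_R>0$ such that, for a.e. $t$ and all $\phi,\psi$ of norm at most $R$,
$$F(t,\phi)\subset F(t,\psi)+\Big[\zeta_R(t)\|\phi-\psi\|_C+\kappa_R\,\omega\Big(\Big\|\int(\phi-\psi)(-s)\,\mu(ds)\Big\|\Big)\Big]B.$$

**(H3)** There is $\sigma>0$ such that $F(t,\psi)\subset\sigma(1+\|\psi\|_C)B$ for a.e. $t$ and all $\psi$.

**(H4)** For $(t,\psi)\in[0,T]\times\mathcal K_\lambda$ and $\varepsilon>0$, we have $F(s,\phi)\subset F(t,\psi)+\varepsilon B$ for all $(s,\phi)$ near $(t,\psi)$.

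**$(IP^\lambda_{rel})$** If $(t,\psi)\in[0,T]\times\mathcal K_\lambda$, $v\in F(t,\psi)$ and $\max_{n\in N_K^1(\psi(0))}\langle n,v\rangle\ge0$, then some $w\in\operatorname{Liminf}_{(s,\phi)\to(t,\psi)}\operatorname{co}F(s,\phi)$ satisfies $\max_{n\in N_K^1(\psi(0))}\langle n,w-v\rangle<0$.

Here Liminf is the Kuratowski lower limit. Only (H2′) differs from the assumptions of [9], where the term in $\omega$ is absent and $\zeta_R$ need only be integrable.

Fix $\lambda_0,R_0>0$. A history $\varphi$ is *admissible* if it is $\lambda_0$-Lipschitz and $\|\varphi(0)\|\le R_0$. As in [9], we take
$$\lambda=\max\{\lambda_0,\ \sigma(1+(1+\lambda_0\tau+R_0)e^{\sigma T})\}.\tag{3}$$

## III. MAIN RESULTS

### A. Relaxation and neighboring feasible trajectories

The first theorem involves no constraint. Its tolerance may tend to zero at the initial time.

**Theorem 1.** *Assume (H1), (H2′), (H3) and (S). Let $y$ be a relaxed $F$-trajectory with admissible initial history, and let $\delta:(t_0,T]\to(0,\infty)$ be nondecreasing. Then there is an $F$-trajectory $x$ with $x_{t_0}=y_{t_0}$ and $\|x(t)-y(t)\|<\delta(t)$ on $(t_0,T]$.*

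**Theorem 2.** *Assume (H1), (H2′), (H3), (S), and assume (H4) and $(IP^\lambda_{rel})$ for $\lambda$ given by (3). There are $A\ge1$ and $C>0$ with the following property. Let $t_0\in[0,T)$, let $\hat x$ be a relaxed $F$-trajectory with admissible initial history and $\hat x(t_0)\in K$, and let $d>\max_{t\in[t_0,T]}d_K(\hat x(t))$. Then there is an $F$-trajectory $x$ with $x_{t_0}=\hat x_{t_0}$, $x((t_0,T])\subset\operatorname{Int}K$ and*
$$\Psi_A(\|x-\hat x\|_\infty)\ge\Psi_A(d)-C.\tag{4}$$

For $\omega(r)=4r$, inequality (4) gives a linear estimate, as in [9]. Letting $d\to0$ in the general case gives the relaxation result.

**Corollary 1.** *Under the assumptions of Theorem 2, every relaxed feasible $F$-trajectory with admissible initial history is a uniform limit of $F$-trajectories that have the same initial history and lie in $\operatorname{Int}K$ on $(t_0,T]$.*

### B. Counterexamples and lower bounds

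**Theorem 3.** *Suppose that (S) fails, and let $T>0$. There are $c>0$, a half-space $K\subset\mathbb R^{22}$ and a continuous map $F$ with two-point images, satisfying (H1), (H2′), (H3), (H4) and $(IP^\lambda_{rel})$ for every $\lambda$, such that for $t_0=0$ and $\varphi=0$:*

1. *$\bar x=0$ is a relaxed feasible $F$-trajectory and a uniform limit of $F$-trajectories;*
2. *every feasible $F$-trajectory satisfies $\|x\|_\infty\ge c$.*

Hence, for given $\mu$ and $\omega$, **the conclusion of Corollary 1 holds for all systems satisfying the assumptions of Section II-B if and only if (S) holds.** When (S) fails, no NFT estimate tending to zero with the constraint violation holds for this class. The dimension 22 is not optimized.

For $\mu\ge0$ there is a simpler, autonomous example:
$$\dot\xi\in\{-1,1\},\qquad\dot q=\mu*\eta+\omega\big((\mu*\xi+\mu*q)^+\big),\qquad\dot\eta=0,\tag{5}$$
with $x=(\xi,q,\eta)\in\mathbb R^3$, $K=\{\xi\ge0\}$ and $t_0=0$.

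**Theorem 4.** *Let $\mu\ge0$. Then it suffices to take $A=1$ in (S) and in (4), and system (5) satisfies the assumptions of Section II-B for every $\lambda$.*

1. *If (S) fails, both conclusions of Theorem 3 hold for (5), for every $T>0$.*
2. *If (S) holds, there are $c,T_0>0$ with the following property. For $T\ge T_0$ and all sufficiently small $d>0$, there is a trajectory $\hat x$ of (5), with constant initial history in $K\cap B$ and $\max_td_K(\hat x(t))<d$, such that every relaxed feasible trajectory $x$ with that history satisfies*
$$\Psi_1(\|x-\hat x\|_\infty)\le\Psi_1(d)-cT.$$

Thus, for nonnegative memories and long horizons, only the constant $C$ in (4) can be improved.

### C. Explicit thresholds

**Theorem 5.**

*(a) For $\mu=\delta_0$, (S) is equivalent to $\int_0dr/\omega(r)=\infty$.*

*(b) Condition (S) holds for every modulus if and only if $0\notin\operatorname{supp}\mu$.*

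*(c) For $\omega(r)=4r^\alpha$ with $0<\alpha<1$, (S) is equivalent to*
$$\int_0\ln\ln\frac1{M(s)}\,ds=\infty,\tag{6}$$
*where the integral is taken near $0$ and the integrand is $+\infty$ where $M=0$.*

*(d) Let $\omega(r)\asymp r\ln^\beta(1/r)$ near $0$, with $\beta>0$. If $\mu\ge0$ and $m(s)\asymp s^p$ near $0$, with $p\ge0$, then (S) is equivalent to $\beta\le p+1$. If $\mu$ has density proportional to $\sin(1/s)$, then (S) is equivalent to $\beta\le7/2$.*

For example, for a density proportional to $\exp(-\exp(s^{-b}))$ with $b>0$, condition (6) holds exactly when $b\ge1$.

## IV. PROOFS

Set $R(t)=(1+\lambda_0\tau+R_0)e^{\sigma t}$, $R=R(T)$, $\zeta=\zeta_R$ and $\kappa=\kappa_R$. For admissible $\varphi$, let $X_\varphi$ be the set of absolutely continuous arcs with $x_{t_0}=\varphi$ and $\|\dot x(t)\|\le\sigma R(t)$ a.e. on $[t_0,T]$. This set is convex and compact in the uniform norm. Its elements are $\lambda$-Lipschitz and satisfy $1+\|x_t\|_C\le R(t)$. By (H3) and Gronwall's lemma, it contains all relaxed trajectories starting from $\varphi$. Standard facts on measurable selections [1] are used without comment.

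### A. Proof of Theorem 1

For $u>0$, let $s(u)$ be the length of the interval $\{s\in[0,1]:M(s)<u\}$.

**Lemma 1.** *The number $\bar h=\sup_{L\ge4}h(L)$ is finite, and for $L\ge4$,*
$$\tfrac12\,s\big(1/(2L)\big)\le h(L)\le(4+\bar h)\,s(L^{-1/4}).\tag{7}$$

*Proof.* Write $\gamma=\gamma(L)$. By Plancherel's theorem,
$$\int_0^\infty e^{-2\gamma s}m(s)^2ds\le\frac1{2\pi}\int_{\mathbb R}\min\{L^{-2},y^{-2}\}\,dy\le\frac1L.$$
Hence $M(s)^2\le se^{2\gamma s}/L$. Fixing $s$ with $M(s)>0$ and using $\gamma\ge1$ shows that $\bar h<\infty$. If $s=s(L^{-1/4})<1$, then $M(s)=L^{-1/4}$, and the same inequality gives $h(L)\le4s$. This proves the upper bound.

For $s=s(1/(2L))$ and $\operatorname{Re}z\ge\ln(2L)/s$, we have $|H(z)|\le M(s)+e^{-s\operatorname{Re}z}\le1/L$. Thus $\gamma\le2\ln L/s$. □

Consecutive levels differ by a factor of at least 4, so
$$\Psi_A(r)-\Psi_A(cr)\le\bar h\,(1+\ln c)\qquad(r>0,\ c\ge1).\tag{8}$$
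The next lemma replaces Gronwall's inequality.

**Lemma 2.** *Given $A_0\ge1$, there are $A\ge1$ and $C>0$ with the following property. Let $[a,t_1]\subset[0,T]$ and $d>0$. Let $p:[a,t_1]\to\mathbb R^n$ and $g:[a,t_1]\to\mathbb R^+$ be bounded and measurable. Set $e(t)=\int_a^tp$, with $e=0$ before $a$. Suppose that*
$$\int_a^t(\|p\|-A_0\ell)^+\le A_0\Big(d+\int_a^t(g-\ell)^+\Big)\qquad\forall\,t\in[a,t_1],\ \forall\,\ell\ge0,\tag{9}$$
$$g(t)\le\zeta(t)\Big(d+\int_a^t\|p\|\Big)+\kappa\,\omega\big(d+\|(\mu*e)(t)\|\big)\qquad\text{a.e.}\tag{10}$$
*Then $\Psi_A\big(d+\int_a^{t_1}\|p\|\big)\ge\Psi_A(d)-C$.*

*Proof.* Set $A=\max\{1,4A_0\kappa\}$, $C_1=\max\{1,8A_0^2\|\zeta\|_{L^2}^2\}$ and $q(t)=d+\int_a^tg$. Taking $\ell=0$ in (9) gives $\int_a^t\|p\|\le A_0q(t)$. The constants $C_2,C_3,C_4$ below depend only on $A_0,\kappa,\zeta,T$.

Fix $j\ge2$ and write $L=L_j$, $\chi=C_1\gamma(AL)$. We claim that, for $I=[\theta,t']\subset[a,t_1]$,
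$$q(\theta)\le r_j\ \text{ and }\ t'-\theta\le\frac{\ln L}{3\chi}\quad\Longrightarrow\quad q(t')\le C_4r_{j-2}.\tag{11}$$

*Step 1.* We split $p$ into an $L^1$ part and an $L^2$ part by a truncation familiar from interpolation theory [3]. Let $W(t)=e^{-2\chi(t-\theta)^+}$ on $[a,t']$, and let $\|\cdot\|_*$ be the norm of $L^2(I,W\,dt)$. The superlevel sets of $W$ are intervals starting at $a$. Averaging (9) over them and using $q(\theta)\le r_j$ gives
$$\int_IW(\|p\|-A_0\ell)^+\le A_0r_j+A_0\int_IW(g-\ell)^+.\tag{12}$$
Let $\ell_0\ge0$ be the least $\ell$ for which the left side is at most $A_0r_j$. On $I$, let $p_2$ be the projection of $p$ onto $A_0\ell_0B$. Put $p_2=0$ elsewhere and $p_1=p-p_2$.

If $\ell_0>0$, the left side of (12) equals $A_0r_j$ at $\ell_0$. Subtracting this value gives
$$\int_IW(\|p_2\|-A_0\ell)^+\le A_0\int_IW(g-\ell)^+\qquad(0\le\ell\le\ell_0).$$
Integration in $\ell$ yields $\|p_2\|_*\le A_0\|g\|_*$, which also holds if $\ell_0=0$. Since $W\ge L^{-2/3}$ and $d\le r_j$,
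$$d+\int_a^{t'}\|p_1\|\le r_j+A_0r_j+A_0L^{2/3}r_j\le b:=3A_0L^{2/3}r_j.$$

*Step 2.* Set $U(t)=\|(m*p_2)(t)\|$, so that $d+\|\mu*e\|\le b+U$ on $I$. Since $\chi\ge\gamma(AL)$, Plancherel's theorem and the Cauchy–Schwarz inequality give, respectively,
$$\|U\|_*\le\frac{\|p_2\|_*}{AL},\qquad e^{-\chi(t-\theta)}\int_\theta^t\|p_2\|\le\frac{\|p_2\|_*}{\sqrt{2\chi}}.$$
As $b\ge r_j$, we have $\omega(b+U)\le L(b+U)$. Also $\|1\|_*\le1$. Therefore (10) implies
$$\|g\|_*\le(\|\zeta\|_{L^2}+\kappa L)\,b+A_0\Big(\frac{\|\zeta\|_{L^2}}{\sqrt{2\chi}}+\frac\kappa A\Big)\|g\|_*.$$
The coefficient of $\|g\|_*$ on the right is at most $1/2$. It follows that $\|U\|_*\le C_2b$, and so
$$\int_I(b+U)\le Tb+\sqrt T\,L^{1/3}C_2b\le C_3Lr_j=C_3r_{j-1}.$$
For all $u\ge0$ we have $\omega(u)\le r_{j-2}(1+u/r_{j-1})$. Thus $\int_I\omega(b+U)\le(T+C_3)r_{j-2}$. Since $\dot q\le(1+A_0)\zeta q+\kappa\omega(b+U)$ on $I$, Gronwall's lemma proves (11).

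*Step 3.* Choose an integer $k\ge3$ with $4^{k-2}>C_4$. Let $J=\{j:d\le r_j<q(t_1)\}$. For $j\in J$, let $\theta_j$ be the first time at which $q=r_j$. If $j$ and $j-k$ belong to $J$, then (11) gives
$$\theta_{j-k}-\theta_j\ge\frac{\ln L_j}{3C_1\gamma(AL_j)}\ge\frac{h(AL_j)}{3C_1(1+\ln A)}.$$
Each time belongs to at most $k$ of the intervals $[\theta_j,\theta_{j-k})$. Hence
$$\Psi_A(d)-\Psi_A(q(t_1))=\sum_{j\in J}h(AL_j)\le k\bar h+3C_1(1+\ln A)kT.$$
We conclude by (8), because $d+\int_a^{t_1}\|p\|\le(1+A_0)q(t_1)$. □

The following existence lemma is a standard use of Fryszkowski's theorem [11]. That theorem states that a lower semicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1([t_0,T],\mathbb R^n)$ has a continuous selection. A set is decomposable if it is stable under gluing two elements along a measurable set.

**Lemma 3.** *Assume (H1), (H2′), (H3). Let $\varphi$ be admissible, $u$ bounded and measurable, and $\varepsilon(\cdot)$ measurable and a.e. positive. Then some $F$-trajectory $x\in X_\varphi$ satisfies*
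$$\|\dot x(t)-u(t)\|\le d_{F(t,x_t)}(u(t))+\varepsilon(t)\qquad\text{a.e.}$$

*Proof.* For $x\in X_\varphi$, let $\Phi(x)$ be the set of measurable selections $f$ of $t\rightsquigarrow F(t,x_t)$ with $\|f(t)-u(t)\|<d_{F(t,x_t)}(u(t))+\varepsilon(t)$ a.e. It is nonempty and decomposable.

Let $x^i\to x$ and $f\in\Phi(x)$. Choose measurably a point $f^i(t)\in F(t,x^i_t)$ nearest to $f(t)$. By (H2′), for a.e. $t$, the points $f^i(t)$ tend to $f(t)$ and eventually satisfy the strict inequality for $x^i$. Where $f^i$ violates that inequality, replace it by an element of $\Phi(x^i)$. The resulting functions tend to $f$ in $L^1$ by dominated convergence.

Thus $x\rightsquigarrow\overline{\Phi(x)}$ is lower semicontinuous and has a continuous selection $x\mapsto f_x$. The map $x\mapsto\varphi(0)+\int_{t_0}^{\cdot}f_x$, with initial history $\varphi$, sends $X_\varphi$ continuously into itself. Schauder's theorem gives the required trajectory. □

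*Proof of Theorem 1.* Take $A,C$ from Lemma 2 with $A_0=1$, and set $T_i=t_0+2^{-i}(T-t_0)$. By (S), there is a decreasing sequence $d_i>0$ with
$$\Psi_A(d_i)-C>\Psi_A(\delta(T_{i+1})).$$
Divide $[T_{i+1},T_i]$ into finitely many intervals of length at most $d_i/(2\lambda)$. A measurable, integrably bounded map with closed images has the same set-valued integral as its convex hull [2]. So there is a measurable selection $u(t)\in F(t,y_t)$ with the same integral as $\dot y$ on each of these intervals. Then $\|\int_{t_0}^t(u-\dot y)\|\le d_i$ for $t\le T_i$.

Apply Lemma 3 with $\varepsilon=d_i/T$ on $(T_{i+1},T_i]$. Set $p=\dot x-u$ and $g=(\|p\|-\varepsilon)^+$. On $[t_0,T_i]$, conditions (9) and (10) hold with $d=d_i$, the latter by (H2′). Lemma 2 and the choice of $d_i$ give
$$\max_{[t_0,T_i]}\|x-y\|\le d_i+\int_{t_0}^{T_i}\|p\|<\delta(T_{i+1}).$$
This proves the assertion on each $[T_{i+1},T_i]$. □

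### B. Proof of Theorem 2

For a ball $\mathcal B$ and $\rho>0$, let $V(\mathcal B,\rho)$ be the closed convex set of vectors $v$ such that $\langle\nabla\tilde d_K,v\rangle\le-\rho$ a.e. on $\mathcal B$. By Fubini's theorem and continuity, such vectors satisfy
$$\tilde d_K(y+sv)\le\tilde d_K(y)-\rho s\qquad\text{if }s\ge0\text{ and }y,\ y+sv\in\mathcal B.\tag{13}$$
Write $V_\rho(y)=V(B(y,\rho),\rho)$. The next lemma is a variant of [9, Lemma 2]. We prove it because the Lipschitz hypothesis stated there is unavailable.

**Lemma 4.** *Assume (H3), (H4), $(IP^\lambda_{rel})$. There is $\rho>0$ such that the following holds for a.e. $t$. If $\psi$ is $\lambda$-Lipschitz, $\|\psi\|_C\le R$, $|\tilde d_K(\psi(0))|\le\rho$ and $v\in\operatorname{co}F(t,\psi)\setminus V_\rho(\psi(0))$, then there is $w\in\operatorname{co}F(t,\psi)$ such that $w$ and $w-v$ belong to $V_\rho(\psi(0))$.*

*Proof.* For $\bar y\in\partial K$, let $\Gamma=\{v:\max_{n\in N^1_K(\bar y)}\langle n,v\rangle<0\}$, the interior of the Clarke tangent cone. We first show that
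$$v\in\Gamma,\quad v_i\to v,\quad y_i\to\bar y,\quad\rho_i\downarrow0\quad\Longrightarrow\quad v_i\in V_{\rho_i}(y_i)\text{ for large }i.\tag{14}$$
By Rockafellar's theorem [16], there is $\varepsilon>0$ with $y+[0,\varepsilon]B(v,\varepsilon)\subset K$ for all $y\in K\cap B(\bar y,\varepsilon)$. In particular, $\partial K$ has no density point near $\bar y$, so it is null there.

For $y\in B(\bar y,\varepsilon/2)\setminus\partial K$ and small $s>0$, we have $\tilde d_K(y+sv)\le\tilde d_K(y)-\varepsilon s$. If $y\notin K$, this follows by applying Rockafellar's inclusion at a nearest point of $K$. If $y\in K$, apply it at all points of $B(y,|\tilde d_K(y)|)$. Thus $\langle\nabla\tilde d_K,v\rangle\le-\varepsilon$ a.e. near $\bar y$, which implies (14).

Suppose the lemma fails for $\rho_i=1/i$, with data $t_i,\psi_i,v_i$, where (H3) holds at each $t_i$. Along a subsequence, $t_i\to t$, $\psi_i\to\psi\in\mathcal K_\lambda$, the sets $F(t_i,\psi_i)$ tend to a compact set $G$ in the Hausdorff metric, and $v_i\to v\in\operatorname{co}G$. By (H4), $G\subset F(t,\psi)$. The lower limit in $(IP^\lambda_{rel})$ is contained in $\operatorname{co}G$. Take $\bar y=\psi(0)$. By (14), $v\notin\Gamma$.

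For every $u\in\operatorname{co}G\setminus\Gamma$ there is $u'\in\operatorname{co}G$ with $u'-u\in\Gamma$. Indeed, write $u$ as a convex combination of points of $G$ with positive weights. One of these points is outside $\Gamma$, and we replace it by the vector that $(IP^\lambda_{rel})$ supplies.

Fix $n_0\in N^1_K(\bar y)$, and let $w$ minimize $\langle n_0,\cdot\rangle$ on $\operatorname{co}G\cap(v'+\overline\Gamma)$. Then $w-v\in\Gamma$. Also $w\in\Gamma$, since otherwise $w'$ would give a smaller value. Choose $w_i\in\operatorname{co}F(t_i,\psi_i)$ tending to $w$. By (14), $w_i$ and $w_i-v_i$ lie in $V_{\rho_i}(\psi_i(0))$ for large $i$, a contradiction. □

**Lemma 5.** *Under the assumptions of The Theorem 2, set $\Delta=\rho/(4\lambda)$, $\nu=1+\lambda/\rho$ and $A_0=1+2\lambda\nu/\rho$. For $\hat x$ and $d$ as in that theorem, there is a relaxed $F$-trajectory $x$ with $x_{t_0}=\hat x_{t_0}$ and $x((t_0,T])\subset\operatorname{Int}K$ such that*
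$$\int_a^t(\|\dot x-\dot{\hat x}\|-A_0\ell)^+\le A_0\Big(d+\|x(a)-\hat x(a)\|+\int_a^t(g-\ell)^+\Big)\tag{15}$$
*for all $a\in t_0+\Delta\mathbb N_0$, $a\le t\le\min\{a+\Delta,T\}$ and $\ell\ge0$. Here $g(t)=d_{\operatorname{co}F(t,x_t)}(\dot{\hat x}(t))$.*

*Proof.* Suppose that $x$ has been constructed up to time $a$, with $x(a)\in K$. Set
$$b=d+\|x(a)-\hat x(a)\|,\qquad\varepsilon=d-\max_{[t_0,T]}d_K(\hat x)>0.$$
Divide the next time interval into $k$ equal steps, and let $\pi(t)$ be the last node not exceeding $t$. We construct an approximate continuation $y$ of $x$, step by step. Let $v(t)$ be the projection of $\dot{\hat x}(t)$ onto $\operatorname{co}F(t,y_{\pi(t)})$. Put $g_k=\|v-\dot{\hat x}\|$ and $D(t)=-\tilde d_K(y(t))$.

If $D(a)>\rho/2$, take $\dot y=v$. Then $D\ge\rho/4$, and (15) holds for $y,g_k$. In Steps 1 and 2 we assume $D(a)\le\rho/2$.

*Step 1. The correction.* Any $\lambda$-Lipschitz continuation stays in $B(x(a),\rho/4)$. So Lemma 4 applies at every node, and
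$$V_\rho(y(\pi(t)))\subset V:=V(B(x(a),\rho/2),\rho).$$
Let $S=\{t:v(t)\notin V_\rho(y(\pi(t)))\}$. Choose $w(t)$ measurably on $S$ by Lemma 4, and put $w=v$ off $S$. Solve
$$\dot y=v+\vartheta(w-v),\qquad\dot P=g_k-\rho\vartheta,\qquad\vartheta=\mathbf 1_S\,\frac{\nu P^+}{\max\{\nu P,\ D,\ \varepsilon/2\}},$$
with $P(a)=b$. On each step this is an ordinary differential equation with bounded right side, Lipschitz in $(y,P)$. Since $0\le\vartheta\le1$, we have $\dot y(t)\in\operatorname{co}F(t,y_{\pi(t)})$, so $y$ obeys the bounds defining $X_\varphi$.

The set $V$ is closed and convex, and $w-v\in V$ on $S$. Hence (13) gives
$$\tilde d_K(y(t))\le\tilde d_K\Big(x(a)+\int_a^tv\Big)-\rho\int_a^t\vartheta\le b-\varepsilon+\int_a^t(g_k-\rho\vartheta).$$
Thus $P+D\ge\varepsilon$, and the entry $\varepsilon/2$ can be dropped from the maximum defining $\vartheta$.

When $D\le\varepsilon/2$, we have $P\ge\varepsilon/2\ge D$, and therefore $\dot y=w\in V$. By (13), $\dot D\ge\rho$ a.e. where $\dot y\in V$. Consequently
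$$D(t)\ge\min\{\varepsilon/2,\ \rho(t-a)\}.\tag{16}$$

*Step 2. The estimate at level $\ell$.* Put $\ell'=\nu\ell/\rho$ and $Q=(P-\ell D/\rho)^+$, and suppose that $\ell'\le1$. Almost everywhere, one of three cases occurs.

- If $Q=0$, then $\dot Q=0$ and $\vartheta\le\ell'$.
- If $Q>0$ and $t\notin S$, then $\vartheta=0$ and $\dot D\ge\rho$. So $\dot Q\le g_k-\ell$.
- If $Q>0$ and $t\in S$, then $\vartheta\ge\ell'$ and $\dot D\ge-\lambda$. So $\dot Q\le g_k-\ell-\rho(\vartheta-\ell')$.

In each case $\dot Q\le(g_k-\ell)^+-\rho(\vartheta-\ell')^+$. Since $Q(a)\le b$ and $Q\ge0$,
$$\rho\int_a^t(\vartheta-\ell')^+\le b+\int_a^t(g_k-\ell)^+.$$
This is trivially true for $\ell'>1$ as well. Since $\|\dot y-\dot{\hat x}\|\le g_k+2\lambda\vartheta$ and $A_0\ell=\ell+2\lambda\ell'$, inequality (15) follows for $y,g_k$.

*Step 3. The limit.* Along a subsequence $k\to\infty$, the arcs $y$ converge uniformly to a continuation $x$, and their derivatives converge weakly in $L^1$. By (H2′), the Hausdorff distance between $F(t,y_{\pi(t)})$ and $F(t,x_t)$ tends to zero in $L^1$. In particular, $g_k\to g$ in $L^1$.

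The functional $u\mapsto\int d_{\operatorname{co}F(t,x_t)}(u(t))\,dt$ is convex and continuous, hence weakly lower semicontinuous. So $x$ is a relaxed trajectory. The left side of (15) is weakly lower semicontinuous in $\dot x$ for the same reason. Thus (15) passes to the limit, as do the lower bounds on $D$. Induction over the time intervals completes the proof. □

*Proof of Theorem 2.* Let $y$ be the trajectory from Lemma 5. Put $p=\dot y-\dot{\hat x}$ and $d(t)=d+\int_{t_0}^t\|p\|$. On each interval $[a,\min\{a+\Delta,T\}]$, inequality (15) gives (9) with $d(a)$ in place of $d$. Moreover, $y-\hat x$ differs from the function $e$ of Lemma 2 by at most $d(a)$, so (H2′) gives (10). Applying Lemma 2 on at most $1+T/\Delta$ intervals gives $\Psi_A(d(T))\ge\Psi_A(d)-C$.

Now apply Theorem 1 to $y$ with
$$\delta(t)=\min\Big\{d,\ \min_{s\in[t,T]}|\tilde d_K(y(s))|\Big\}.$$
The resulting $F$-trajectory $x$ lies in $\operatorname{Int}K$ on $(t_0,T]$ and satisfies $\|x-\hat x\|_\infty\le2d(T)$. Estimate (4) follows from (8), after increasing $C$. □

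### C. Proof of Theorem 3

**Lemma 6.** *Suppose that $\sum_jh(AL_j)<\infty$ for some $A\ge1$, and let $T>0$. There is a continuous function $v:[0,T]\to\mathbb C^{10}$, vanishing on $[0,T/2]$ but not identically, such that $U(t)=\|(m*v)(t)\|$ satisfies*
$$\|v(t)\|\le6A^2\Big(\omega(U(t))+\int_0^t\omega(U(s))\,ds\Big)\qquad\forall\,t\in[0,T].\tag{17}$$

*Proof. Step 1. The bursts.* Since $h(AL_j)\to0$, both $\gamma(AL_j)$ and $L_j$ tend to infinity. For large $j$ we have $L_j\ge4A$, and Definition 2 provides $z_j$ such that
$$|H(z_j)|\ge\frac1{AL_j},\qquad1\le\tfrac12\gamma(AL_j)\le\chi_j:=\operatorname{Re}z_j\le AL_j.$$
Write $L,z,\chi$ for these quantities at a fixed level $j$, and put $\ell=4\ln L/\chi$. Then $L^{-2}\le\ell\le8h(AL_j)$. For $0<b\le r_j$, a *burst of size $b$* consists of three consecutive pieces:

- a linear rise from $0$ to $bL^{-3}$, lasting $L^{-2}$;
- the tone $s\mapsto bL^{-3}e^{zs}$, $0\le s\le\ell$, whose final absolute value is $bL$;
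- a linear return to $0$, lasting $L^{-2}$.

At level $j$, use a burst of size $r_{j+1}$ followed by one of size $r_j$. Choose $J$ so large that the levels $j\ge J$ have total duration at most $\min\{1,T/2\}$. Place them consecutively after time $T/2$, with level $j+1$ immediately before level $j$, so that they accumulate at $T/2$.

Each burst occupies one coordinate of $\mathbb C^{10}$. That coordinate is determined by $j$ modulo 5 and by whether the burst is first or second in its level. Set $v=0$ at all other times. The function $v$ is continuous, because $\|v\|\le r_{j-1}$ at level $j$.

*Step 2. The response to a burst.* Fix a burst at level $j$, and let $f$ be its coordinate of $v$. Earlier bursts in this coordinate have level at least $j+5$. Hence, before the tone starts,
$$|f|\le\max\{r_{j+4},\ bL^{-3}\}=bL^{-3},$$
because $r_{j+4}\le r_{j+1}L_j^{-3}$. These earlier values contribute at most $bL^{-3}$ to $|m*f|$.

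At local time $s$, the tone itself contributes $bL^{-3}e^{zs}\int_0^sm(u)e^{-zu}du$. This differs from $fH(z)$ by at most $bL^{-3}/\chi$. So during the tone,
$$|m*f|\ge\frac{|f|}{AL}-2bL^{-3}\ge\frac{|f|}{2AL}\qquad\text{whenever }|f|\ge b/L.\tag{18}$$
Since $|f|/L\le r_j$, we have $\omega(|f|/L)\ge|f|$. Thus $\omega(U)\ge|f|/(2A)$ at these times.

Up to the end of the burst, $m*f=\mu*\int f$ is $bL$-Lipschitz. During the linear return we therefore have $U\ge b/(2A)-b/L\ge b/(4A)$, and so $\omega(U)\ge|f|/(4A)$. This proves (17) throughout the burst, except possibly where $|f|<b/L$.

*Step 3. Passage between bursts.* During the last $1/\chi$ units of the tone, $|f|\ge bL/3$. By (18), $U\ge b/(6A)$ there. As $\chi\le AL$, the burst contributes at least $\omega(b)/L$ to $6A^2\int\omega(U)$.

The first burst of level $j$ thus contributes at least $r_j/L_j$, which is the value of $b/L$ for the second. The second contributes at least $r_j$, which exceeds the value $r_j/L_{j-1}$ of $b/L$ for the next burst. Every burst has a predecessor, so the integral term proves (17) at the remaining times. □

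*Proof of Theorem 3.* Take $A$ and $v$ from Lemma 6. Write $x=(\xi,q,y)\in\mathbb R\times\mathbb R\times\mathbb C^{10}$ and $K=\{\xi\ge0\}$. Let $\Pi(v,r)$ be the projection of $v$ onto the ball of radius $r\ge0$ centered at $0$. It is 1-Lipschitz in each argument. Consider
$$\dot\xi\in\{-1,1\},\qquad\dot q=\xi^++6A^2\omega(\|\mu*y\|),\qquad\dot y=\Pi\big(v(t),\ q^++6A^2\omega(\|\mu*y\|)\big).$$
The right side is continuous and satisfies (H1), (H2′), (H3), (H4), since $\omega$ is subadditive and $\omega(r)\le\omega(1)(1+r)$. Changing the first velocity component from $-1$ to $1$ verifies $(IP^\lambda_{rel})$ for every $\lambda$.

From the zero history, let $\xi$ be a sawtooth with values in $[-d,0]$, and let $q=0$, $y=0$. These are $F$-trajectories. As $d\to0$, they converge to the relaxed feasible trajectory $0$.

Now let $x$ be any feasible $F$-trajectory from the zero history. Since $\xi\ge0$ and $|\dot\xi|=1$ a.e., the number $\varepsilon=\int_0^{T/2}\xi$ is positive. Put $y^*(t)=\int_0^tv$, and let $t'\ge T/2$ be the last time up to which $y=y^*$. By (17),
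$$q(t')+6A^2\omega(\|(\mu*y)(t')\|)\ge\varepsilon+\|v(t')\|.$$
If $t'<T$, continuity forces $\dot y=v$ slightly beyond $t'$, a contradiction. Hence $y=y^*$ on $[0,T]$, and we may take $c=\max\|y^*\|>0$. □

### D. Proof of Theorem 4

Let $\mu\ge0$. Then $|H(z)|\le H(\operatorname{Re}z)$, so $\gamma(L)=\max\{1,\gamma_0(L)\}$, where $\gamma_0(L)$ is the positive root of $\chi=L\int e^{-\chi s}\mu(ds)$. It follows that $\gamma(L)\le\gamma(AL)\le A\gamma(L)$.

For fixed $A$, the terms $h(AL_j)$ and $h_j:=h(L_j)$ are therefore comparable. Hence we may take $A=1$ in (S) and, after changing $C$, in (4). The assumptions for (5) are checked as in the preceding proof.

**Lemma 7.** *There is $C_5$, depending only on $\mu$, with the following property. Let $q\ge0$ be absolutely continuous and nondecreasing on $[-\tau,T]$. Put $u=\mu*q$, and suppose that $\dot q\ge\omega(u)$ a.e. on $[0,T]$. If $\theta\ge0$, $u(\theta)\ge r_{j+1}$ and $\theta+C_5h_j\le T$, then $u(\theta+C_5h_j)\ge r_j$.*

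*Proof.* Write $L=L_j$ and $\chi=\gamma_0(L)\ge\gamma_0(4)>0$. We have
$$\int_0^\infty LM(s)e^{-\chi s}ds=\frac1\chi=\int_0^\infty\tfrac12e^{\chi s/2}e^{-\chi s}ds.$$
So $LM(s')\ge\frac12e^{\chi s'/2}$ for some $s'>0$. Since $M$ is convex and $M(0)=0$, the number $s=2s'$ satisfies $LM(s)\ge e^{\chi s/4}$. From $M(s)\le s\le8e^{\chi s/8}/\chi$ we get $s\le8\chi^{-1}\ln(8L/\chi)$. Hence $2s+4\ln L/\chi\le C_5h_j$ for a suitable $C_5$.

The function $u$ is nondecreasing, and integrating $\dot q\ge\omega(u)$ gives
$$u(t+s)\ge M(s)\,\omega(u(t)).$$
In particular $u(\theta+s)\ge r_j/L$. As long as $u\le r_j$, each further step of length $s$ multiplies $u$ by at least $LM(s)\ge e^{\chi s/4}$. Thus $u$ reaches $r_j$ within time $2s+4\ln L/\chi$ after $\theta$. □

*Proof of assertion 1.* Negative sawtooth functions again give the first conclusion of Theorem 3. Since $h_j\to0$, the lower bound in (7) shows that $m(s)>0$ for all $s>0$.

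For a feasible trajectory from the zero history, $\xi>0$ a.e. Thus $\int_0^t\mu*\xi=(m*\xi)(t)>0$ for $t>0$. It follows that $q$, and then $u=\mu*q$, are positive on $(0,T]$.

Choose $J$, independently of the trajectory, with $C_5\sum_{j\ge J}h_j\le T/2$. We have $u(T/2)\ge r_j$ for some $j>J$. Repeated use of Lemma 7 gives $q(T)\ge u(T)\ge r_J$. □

*Proof of assertion 2.* Let $T>1+\tau$ and $a=d/(2T)<1$, and take the constant history $(0,0,a)$. Choose $\hat\xi$ with slopes $\pm1$ and $-at-aT/2\le\hat\xi(t)\le-at$ on $[0,T]$. Then $\hat x(t)=(\hat\xi(t),at,a)$ solves (5), and its constraint violation is less than $d$.

For a relaxed feasible trajectory with this history, $\dot q\ge a+\omega(u)$, where $u=\mu*q$. Hence $u(1+\tau)\ge a$. Let $j_1\le j_2$ be the least indices with $r_{j_1}\le u(T)$ and $r_{j_2}\le a$. If $j_1\ge1$, Lemma 7 gives $C_5\sum_{j=j_1-1}^{j_2-1}h_j>T-1-\tau$, so
$$\Psi_1(a)-\Psi_1(u(T))\ge(T-1-\tau)/C_5-2\bar h.\tag{19}$$
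If $j_1=0$, then $\Psi_1(u(T))\le\bar h$, and (19) holds for small $d$ by (S).

The first two coordinates show that $\|x-\hat x\|_\infty\ge\max\{aT,\ q(T)-aT\}\ge u(T)/2$. By (8), replacing $a$ by $d$ and $u(T)$ by $\|x-\hat x\|_\infty$ in (19) costs at most $\bar h(2+\ln4T)$. The assertion follows with $c=1/(2C_5)$ and $T_0$ large. □

### E. Proof of Theorem 5

(a) Here $\gamma(L)=L$. On $[r_j,r_{j-1}]$ we have $\max\{r_{j-1},L_{j-1}r\}\le\omega(r)\le L_jr$. Hence
$$h(L_j)\le\int_{r_j}^{r_{j-1}}\frac{dr}{\omega(r)}\le\frac{1+\ln L_{j-1}}{L_{j-1}}\le2h(L_{j-1}).$$

(b) If $\mu$ vanishes near $0$, then (7) bounds $h$ from below by a positive constant, so (S) holds. Otherwise $M(s)>0$ for all $s>0$, and (7) gives $h(L)\to0$. Choose $4=L_0\le L_1\le\cdots$ with $\sum h(L_j)<\infty$, and put $r_j=r_{j-1}/L_j$. Interpolate the values $\omega(r_j)=L_jr_j$ linearly, and set $\omega(r)=4r$ for $r\ge1$. This modulus violates (S).

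(c) Here $\ln L_j=\alpha^{-j}\ln4$. For every $c>0$,
$$\sum_js\big(e^{-c\alpha^{-j}}\big)=\int_0^1\#\big\{j\ge0:\ c\alpha^{-j}<\ln(1/M(t))\big\}\,dt.$$
The integrand is nonincreasing, and near $0$ it equals $\ln\ln(1/M(t))/\ln(1/\alpha)+O(1)$. So the sum diverges exactly when (6) holds, whatever $c$ is. By (7), $\sum_jh(AL_j)$ lies between constant multiples of two such sums.

(d) Suppose that $\gamma(L)\asymp L^{1/b}$ for large $L$. Put $a_j=\ln(1/r_j)$. Then $a_j-a_{j-1}=\ln L_j=\beta\ln a_j+O(1)$, so $a_j/a_{j-1}\to1$. The series in (S) is comparable to $\sum(a_j-a_{j-1})a_j^{-\beta/b}$, and hence to $\int^\infty a^{-\beta/b}da$. It diverges exactly when $\beta\le b$.

If $\mu\ge0$ and $m(s)\asymp s^p$, then $H(\chi)\asymp\chi^{-p-1}$ for large real $\chi$. So $b=p+1$.

For the oscillating density, write $z=\chi+iy$ with $\chi$ large. We use the integral formula and asymptotics of the Bessel function $\mathrm K_1$ [8, 3.471.9 and 8.451.6]:
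$$I_\pm(z):=\int_0^\infty e^{-zs\mp i/s}ds=2\sqrt{\pm i/z}\ \mathrm K_1\big(2\sqrt{\pm iz}\big),\qquad|I_\pm(z)|\asymp|z|^{-3/4}e^{-\sqrt{2(|z|\mp y)}}.$$
The formula extends to the purely imaginary parameter $\pm i$ by dominated convergence. Up to a constant factor, $zH(z)=I_+(z)-I_-(z)+O(e^{-\tau\chi})$.

Since $2(|z|-|y|)\ge\chi^2/|z|$, we obtain, uniformly in $y$,
$$|H(z)|\le C|z|^{-7/4}e^{-\chi/\sqrt{|z|}}+Ce^{-\tau\chi}\le C'\chi^{-7/2}.$$
At $y=\chi^2$ we have $|I_+|\asymp\chi^{-3/2}$, while $I_-$ is exponentially small. Thus $|H(z)|\asymp\chi^{-7/2}$ there, and $b=7/2$. □
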